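# Noise margins of data-driven state-feedback design from few trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much noise the robust data-driven state-feedback design of Berberich, Koch, Scherer and Allgöwer tolerates, for discrete-time linear systems with exactly measured states and process noise bounded in spectral norm. The design can succeed only if every model consistent with the data is stabilizable. We prove a converse for data from $q$ trajectories that pass the data-based Hautus test with relative margin $\theta>0$. If every consistent model is still stabilizable after the noise bound is inflated by an explicit factor of order $\theta^{-(q+3/2)}\log(2/\theta)$, then the design succeeds. The factor depends only on $q$ and $\theta$, and not on the number of states, inputs or samples. Further, for every $q\ge1$, the exponent $q+3/2$ is optimal among dimension-independent bounds, even if arbitrary linear time-invariant controllers are admitted. For a single trajectory, the optimal exponent is thus $5/2$.

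## I. Introduction

Controllers with closed-loop guarantees can now be computed directly from finite, noisy data. Building on the closed-loop parametrization of [2], the paper [1] gives a semidefinite program which uses one noisy trajectory to stabilize all models consistent with it. Its authors name two sources of conservatism: a superset of the consistent closed loops, and a common Lyapunov function. The first was later removed by the matrix S-lemma [4] and Petersen's lemma [5], and the second is studied in [6]. All such designs share a third restriction, namely that *one* controller must serve *all* consistent models.

A natural benchmark is therefore the noise level up to which each consistent model is stabilizable on its own. Without noise, this property is decided by a Hautus test on the state data [3]. With noise, it is weaker than the existence of a common gain, and the corresponding noise limits for scalar experiments are determined in [7]. In higher dimensions, [8] bounds a semidefinite noise margin from above by the smallest singular value of the data pencil. The guaranteed tolerances in [8] concern specific experiments and have dimension-dependent constants.

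A converse estimate amounts to finding a bounded analytic right inverse of the data pencil, which is a matrix corona problem. For general functions with $n$ rows, the exponent in the corona estimate grows linearly with $n$ [9], and this growth is unavoidable [10]. Exponential dependence on the dimension also occurs in learning to stabilize [12].

In this paper, we ask whether it helps that the data in [1] form *one trajectory*, a fact which the design itself never uses. It does: the exponent is governed by the number $q$ of trajectories, and not by the state dimension. For spectral-norm noise bounds, the three restrictions together cost at most a factor of order $\theta^{-(q+3/2)}\log(2/\theta)$ in the noise level, where $\theta$ is a coordinate-free Hautus margin of the state data. No smaller exponent is valid in all dimensions, for any design of linear time-invariant (LTI) controllers. To our knowledge, neither statement was known.

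The upper bound follows the approach of Treil and Wick [11], who obtain dimension-free corona estimates whenever the variation of the relevant subspaces is dominated by the Laplacian of a bounded function. The new step is an explicit function of this kind, built from the last states of the trajectories.

Section II introduces the setting and the margins. Section III analyzes the kernel of the data pencil, derives the feasibility conditions, and proves that their exponents are optimal. Section IV treats an example in closed form, and Section V concludes.

## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms and $M^*$ for the conjugate transpose. The open unit disc $\mathbb D$ and the unit circle $\mathbb T$ carry the normalized measures $d\nu$ and $d\sigma$, and $\|\cdot\|_2$ is the norm of $L^2(\mathbb T,d\sigma)$. Further, $\partial=\partial/\partial z$, $\bar\partial=\partial/\partial\bar z$ and $\Delta=\partial\bar\partial$. For smooth $F$, the formulas of Stokes and Green read

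$$
\int_{\mathbb T}zF\,d\sigma=\int_{\mathbb D}\bar\partial F\,d\nu,\qquad
\int_{\mathbb T}F\,d\sigma-F(0)=\int_{\mathbb D}\Delta F\,\log\frac1{|z|^2}\,d\nu. \tag{1}
$$

We consider real systems

$$
x_{k+1}=A_{tr}x_k+B_{tr}u_k+B_ww_k, \tag{2}
$$

with $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^m$, where $A_{tr},B_{tr}$ are unknown and $B_w\neq0$ is known. The data consist of $q$ input-state trajectories of arbitrary lengths, with $N$ transitions in total. The matrices $X$, $X_+$, $U$ and $\hat W$ have one column per transition. They contain the state, its successor, the input and the unknown disturbance, respectively.

Let $Z$ contain all measured states, each sample once, and let $E\in\mathbb R^{n\times q}$ contain the last state of each trajectory. Then

$$
XX^\top,\ X_+X_+^\top,\ EE^\top\ \preceq\ ZZ^\top,\qquad X_+X_+^\top\preceq XX^\top+EE^\top. \tag{3}
$$

The last inequality follows by telescoping. It remains true if we omit from $E$ every trajectory that ends at zero or at its own initial state. Our upper bounds use the trajectory structure only through (3). Hence such trajectories need not be counted in $q$, and $q=0$ is allowed.

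**Assumption 1.** The disturbance satisfies $\|\hat W\|\le\bar w$ for a known $\bar w>0$.

The set of real models consistent with the data at noise level $\omega$ is

$$
\Sigma(\omega)=\{(A,B)\mid X_+=AX+BU+B_wW\text{ for some real }W,\ \|W\|\le\omega\}.
$$

We call the design *feasible* if there are $\mathcal X\succ0$ and $G\in\mathbb R^{N\times n}$ such that $XG=I$ and

$$
x_+^\top\mathcal Xx_+-x^\top\mathcal Xx+\bar w^2\|Gx\|^2-\|w\|^2<0,\qquad x_+=X_+Gx+B_ww, \tag{4}
$$

for all $(x,w)\ne0$. This is the condition of [1, Corollary 6] with $Q_w=-I$, $S_w=0$ and $R_w=\bar w^2I$.

**Theorem 2** ([1, Corollary 6])**.** *If the design is feasible, then $A+BUG$ is stable for all $(A,B)\in\Sigma(\bar w)$.*

The proof only uses $A+BUG=(X_+-B_wW)G$, so it applies to several trajectories as well. We study feasibility through the *data pencil* and its Gram matrix,

$$
P(z)=X-zX_+,\qquad Q(z)=P(z)P(z)^*.
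$$

**Assumption 3.** The matrix $P(z)$ has full row rank for all $|z|\le1$.

This assumption is necessary for feasibility, since $P(z)G=I-zX_+G$ and (4) makes $X_+G$ stable. Assumptions 1 and 3 are in force throughout.

**Definition 4.** The *relative Hautus margin* $\theta$, the *Hautus margin* $\mu$ and the *signal level* $\rho$ are the largest numbers such that, for all $|z|\le1$,

$$
Q(z)\succeq\theta^2ZZ^\top,\qquad Q(z)\succeq\mu^2|z|^2B_wB_w^\top,\qquad ZZ^\top\succeq\rho^2B_wB_w^\top.
$$

All three are positive and invariant under changes of state coordinates, and they satisfy $\theta\le1$ and $\theta\rho\le\mu\le2\rho$. For $B_w=I$, we have $\mu=\min_{|\lambda|\ge1}\sigma_{\min}(X_+-\lambda X)$ and $\rho=\sigma_{\min}(Z)$. The quotient $\rho/\bar w$ is a signal-to-noise ratio. The number $\theta$ is small when some linear combination of the states nearly obeys an autonomous recursion which is not stable.

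## III. Noise margins for data-driven state-feedback

We first bound the speed at which $\ker P(z)$ turns as $z$ varies. We then convert this bound into sufficient conditions for feasibility. Finally, we construct data which show that the exponents cannot be improved.

### A. The kernel of the data pencil

On the closed disc, put $s=|z|^2$, $t=1-s$ and $\tau=\max\{t,\theta\}$. Define

$$
P^\dagger=P^*Q^{-1},\qquad \Pi=I-P^\dagger P,\qquad \beta=P^\dagger X_+\Pi,
$$

so that $\Pi(z)$ is the orthogonal projection onto $\ker P(z)$ and $\beta=\beta\Pi$. Differentiation gives $\bar\partial P^\dagger=-\Pi X_+^\top Q^{-1}$, and hence

$$
\bar\partial P^\dagger=-\beta^*P^\dagger,\qquad \partial\Pi=\beta,\qquad \Delta\Pi=\beta\beta^*-\beta^*\beta. \tag{5}
$$

By (3) and Definition 4, we have $\|\beta\|\le1/\theta$. To improve this bound inside the disc, we introduce

$$
\psi=\log\det Q-\log\det(Q+tEE^\top)=-\log\det(I_q+tE^\top Q^{-1}E).
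$$

This function is smooth on the closed disc. Since $E^\top Q^{-1}E\preceq\theta^{-2}I_q$, it satisfies

$$
-q\Lambda\le\psi\le0,\qquad \Lambda=\log(1+\theta^{-2}). \tag{6}
$$

**Lemma 5.** *On $\mathbb D$, it holds that $\Delta\psi\ge0$ and $\|\beta\|^2\le t^{-2}+\Delta\psi$.*

*Proof.* Let $R=X_+-\bar zX=tX_+-\bar zP$. For $j\in\{0,1\}$, set

$$
Q_j=Q+jtEE^\top,\qquad S_j=P^*Q_j^{-1}P,\qquad T_j=R^*Q_j^{-1}R.
$$

Direct computation gives $\partial(P/t)=-R/t^2$ and $\bar\partial(R/t)=-P/t^2$. The two matrices $M_j=Q_j/t$ differ by a constant, and both satisfy

$$
\partial M_j=-RP^*/t^2,\qquad \Delta M_j=(PP^*+RR^*)/t^3.
$$

From $\Delta\log\det M=\operatorname{tr}\big(M^{-1}\Delta M-M^{-1}(\bar\partial M)M^{-1}\partial M\big)$, we obtain

$$
t^2\Delta\log\det M_j=\operatorname{tr}(S_j+T_j-S_jT_j).
$$

Subtracting these two identities and using $I-S_0=\Pi$ yields

$$
t^2\Delta\psi=\operatorname{tr}\big[(T_0-T_1)\Pi\big]+\operatorname{tr}\big[(I-T_1)(S_0-S_1)\big]. \tag{7}
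$$

Since $Q_0\preceq Q_1$, we have $T_0\succeq T_1$ and $S_0\succeq S_1$. Moreover, (3) gives

$$
RR^*=PP^*+t(X_+X_+^\top-XX^\top)\preceq Q_1,
$$

so that $T_1\preceq I$. Both traces in (7) are therefore nonnegative.

Finally, $R\Pi=tX_+\Pi$ implies $\Pi T_0\Pi=t^2\beta^*\beta$. Hence

$$
t^2\|\beta\|^2\le\|T_1\|+\operatorname{tr}\big[\Pi(T_0-T_1)\Pi\big]\le1+t^2\Delta\psi.\qquad\blacksquare
$$

Lemma 5 removes the state dimension from the problem. Apart from the universal term $t^{-2}$, the variation of the kernel is controlled by a $q\times q$ determinant. As a consequence, a vector which is nearly orthogonal to the kernel on the circle remains so, on average, inside the disc.

**Lemma 6.** *For $c\in\mathbb C^N$, let $\ell(s)^2$ be the mean of $\|\Pi(z)c\|^2$ over the circle $|z|^2=s$. Then, for $0\le s\le1$,*

$$
\ell(s)\le\gamma\sqrt{\tau}\,\ell(1),\qquad \gamma=e\,\theta^{-1/2}(1+\theta^{-2})^{q/2}.
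$$

*Proof.* Let $\chi\in C^2[0,1]$ solve $(s\chi')'=\tau^{-2}$ with $\chi(0)=0$. Then $\chi(s)=-\log(1-s)$ for $s\le1-\theta$. For $s\ge1-\theta$, we have

$$
s\chi'(s)=\frac{1-\theta}{\theta}+\frac{s-1+\theta}{\theta^2}\le\frac{2s}{\theta}.
$$

Consequently,

$$
\chi(1)-\chi(s)\le2+\log(\tau/\theta). \tag{8}
$$

The function $\varphi(z)=\psi(z)+\chi(|z|^2)$ satisfies $\Delta\varphi=\Delta\psi+\tau^{-2}\ge\|\beta\|^2$. For $t\ge\theta$ this is Lemma 5, and for $t<\theta$ it follows from $\Delta\psi\geq 0$ and $\|\beta\|\le1/\theta$. By (5),

$$
\Delta\big(e^\varphi\|\Pi c\|^2\big)=e^\varphi\Big(\Delta\varphi\,\|\Pi c\|^2-\|\beta\Pi c\|^2+\|\beta^*c+(\bar\partial\varphi)\Pi c\|^2\Big)\ge0.
$$

The circle means of this subharmonic function are nondecreasing. With (6), this gives $e^{\chi(s)-q\Lambda}\ell(s)^2\le e^{\chi(1)}\ell(1)^2$, and the claim follows from (8). $\blacksquare$

### B. Sufficient conditions for feasibility

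The following estimates involve the constant

$$
C_q(\theta)=5\,\theta^{-1/2}(1+\theta^{-2})^{q/2}\Big(3+\sqrt q\,\log(1+\theta^{-2})\Big). \tag{9}
$$

For fixed $q\ge1$, it is of order $\theta^{-(q+1/2)}\log(2/\theta)$.

**Lemma 7.** *Every finitely supported sequence $f_0,f_1,\ldots$ in $\mathbb R^n$ satisfies*

$$
\mu^2\sum_{k\ge0}\|B_w^\top f_k\|^2\le C_q(\theta)^2\sum_{k\ge0}\|X^\top f_k-X_+^\top f_{k+1}\|^2.
$$

*Proof.* Put

$$
f(z)=\sum_kf_kz^k,\quad v(z)=\sum_k(X^\top f_k-X_+^\top f_{k+1})z^k,\quad h=B_w^\top f,\quad c=X_+^\top f_0.
$$

On $\mathbb T$, we have $P^*f=v-\bar zc$. Since $\Pi P^*=0$, it follows that $\|\Pi c\|=\|\Pi v\|$ on $\mathbb T$. Lemma 6 thus gives

$$
\ell(s)\le\gamma\sqrt\tau\,\|v\|_2. \tag{10}
$$

Let $\Gamma=P^\dagger B_w$, so that $P\Gamma=B_w$ and $\|\Gamma(z)\|\le1/(\mu|z|)$. By (1) and (5),

$$
\|h\|_2^2=\int_{\mathbb T}(v-\bar zc)^*\Gamma h\,d\sigma=\int_{\mathbb T}v^*\Gamma h\,d\sigma+\int_{\mathbb D}c^*\beta^*\Gamma h\,d\nu.
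$$

Therefore,

$$
\mu\|h\|_2^2\le\|v\|_2\|h\|_2+J,\qquad J=\int_{\mathbb D}\|\beta\|\,\|\Pi c\|\,\|h\|\,\frac{d\nu}{\sqrt s}. \tag{11}
$$

Lemma 5 and $\|\beta\|\le1/\theta$ imply

$$
\|\beta\|\le\tau^{-1}+\theta^{-1}\mathbf 1_{\{s\le\theta^2\}}+\sqrt{\Delta\psi}\;\mathbf 1_{\{s>\theta^2\}}.
$$

Let $J_1,J_2,J_3$ be the integrals obtained from $J$ by replacing $\|\beta\|$ with these three terms.

In polar coordinates $d\nu=ds\,d\sigma$, and the mean of $\|h\|^2$ over each circle is at most $\|h\|_2^2$. The Cauchy–Schwarz inequality on circles and (10) give

$$
J_1\le\gamma\|v\|_2\|h\|_2\int_0^1\frac{ds}{\sqrt{s(1-s)}}=\pi\gamma\|v\|_2\|h\|_2,
$$

$$
J_2\le\gamma\|v\|_2\|h\|_2\int_0^{\theta^2}\frac{ds}{\theta\sqrt s}=2\gamma\|v\|_2\|h\|_2.
$$

If $q=0$, then $J_3=0$. Otherwise, we use Uchiyama's argument (see [13, Appendix 3]). With $\tilde\psi=\psi/(q\Lambda)\in[-1,0]$, we have

$$
\Delta\big(e^{\tilde\psi}\|h\|^2\big)=e^{\tilde\psi}\big(\Delta\tilde\psi\,\|h\|^2+\|h'+(\partial\tilde\psi)h\|^2\big)\ge\frac{\Delta\psi\,\|h\|^2}{eq\Lambda}.
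$$

Green's formula then yields $\int_{\mathbb D}\Delta\psi\,\|h\|^2\log(1/s)\,d\nu\le eq\Lambda\|h\|_2^2$.

On $\{s\ge1-\theta\}$, the term $\tau^{-1}$ alone already bounds $\|\beta\|$. We may therefore restrict $J_3$ to the possibly empty set $\mathcal I=\{\theta^2<s<1-\theta\}$, on which $\tau=1-s\le\log(1/s)$. Hence

$$
J_3^2\le eq\Lambda\|h\|_2^2\int_{\mathcal I}\frac{\ell(s)^2\,ds}{s\log(1/s)}\le eq\Lambda\,\gamma^2\|v\|_2^2\|h\|_2^2\int_{\theta^2}^1\frac{ds}s\le eq\Lambda^2\gamma^2\|v\|_2^2\|h\|_2^2.
$$

Inserting the three bounds into (11) gives

$$
\mu\|h\|_2\le\big(1+\gamma(\pi+2+\sqrt{eq}\,\Lambda)\big)\|v\|_2\le C_q(\theta)\|v\|_2,
$$

where we used $1+e(\pi+2)<15$ and $e^{3/2}<5$. Parseval's identity completes the proof. $\blacksquare$

We can now state the main result.

**Theorem 8.** *Under Assumptions 1 and 3, each of the following conditions implies that the design is feasible:*

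*i) $\mu>C_q(\theta)\,\bar w$;*

*ii) $\rho>\theta^{-1}C_q(\theta)\,\bar w$;*

*iii) every pair in $\Sigma(\kappa\bar w)$ is stabilizable, where $\kappa=1+2\theta^{-1}C_q(\theta)$.*

*Conversely, feasibility implies that $\mu\ge\bar w$, that $\rho\ge\bar w/2$, and that every pair in $\Sigma(\bar w)$ is stabilizable.*

*Proof.* **Condition i) implies feasibility.** Choose $\omega$ with $\bar w<\omega<\mu/C_q(\theta)$. Lemma 7 also holds with $I$ in place of $B_w$, for the corresponding positive Hautus margin. A convex combination of the two inequalities shows that, for some $\varepsilon>0$,

$$
\sum_{k\ge0}\|X^\top f_k-X_+^\top f_{k+1}\|^2\ge\sum_{k\ge0}f_k^\top\Omega f_k,\qquad \Omega=\omega^2B_wB_w^\top+\varepsilon I.
$$

Consider the infimum of

$$
\sum_{k\ge0}\big(\|X^\top f_k-X_+^\top f_{k+1}\|^2-f_{k+1}^\top\Omega f_{k+1}\big)
$$

over finitely supported sequences with $f_0=\xi$. It is at least $\xi^\top\Omega\xi$, and it is the decreasing limit of the finite-horizon minima, which are quadratic forms in $\xi$. Hence it equals $\xi^\top Y\xi$ for some $Y\succeq\Omega$. Fixing $f_1=\xi'$ gives

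$$
\|Y^{1/2}\xi\|^2\le\|X^\top\xi-X_+^\top\xi'\|^2+\|(Y-\Omega)^{1/2}\xi'\|^2\quad\text{for all }\xi,\xi'. \tag{12}
$$

By Douglas' factorization lemma [14], there is a contraction $[F_1\ \ F_2]$ which maps the two vectors on the right of (12) to the vector on the left. Thus

$$
F_1X^\top=Y^{1/2},\qquad F_1X_+^\top=F_2(Y-\Omega)^{1/2}.
$$

Set $G=F_1^\top Y^{-1/2}$, so that $XG=I$. Given $x$ and $w$, let $h=F_2^\top Y^{-1/2}x$. Then

$$
\|Gx\|^2+\|h\|^2\le x^\top Y^{-1}x,\qquad x_+=(Y-\Omega)^{1/2}h+B_ww.
$$

Since $(Y-\Omega)+\omega^2B_wB_w^\top\preceq Y$, we also have $x_+^\top Y^{-1}x_+\le\|h\|^2+\|w\|^2/\omega^2$. With $\mathcal X=\bar w\omega Y^{-1}$, these inequalities give

$$
x_+^\top\mathcal Xx_+-x^\top\mathcal Xx+\bar w\omega\|Gx\|^2-\frac{\bar w}{\omega}\|w\|^2\le0. \tag{13}
$$

As $\omega>\bar w$ and $G$ is injective, (4) follows.

**Condition ii) implies i).** This follows from $\mu\ge\theta\rho$.

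**Condition iii) implies ii).** Take any $\xi\in\mathbb R^n$ for which $v=B_w^\top\xi$ is a unit vector, and set

$$
A=A_{tr}-B_wv\xi^\top(A_{tr}-I),\qquad B=B_{tr}-B_wv\xi^\top B_{tr},
$$

$$
W=(I-vv^\top)\hat W+v\xi^\top(X_+-X).
$$

Then $X_+=AX+BU+B_wW$, while $\xi^\top A=\xi^\top$ and $\xi^\top B=0$. This pair is not stabilizable, so

$$
\kappa^2\bar w^2<\|W\|^2\le\bar w^2+4\|Z^\top\xi\|^2.
$$

Taking the infimum over $\xi$ gives

$$
2\rho\ge\sqrt{\kappa^2-1}\,\bar w>(\kappa-1)\bar w, \tag{14}
$$

which is ii). The derivation of (14) is valid for any $\kappa>1$.

**Converse statements.** For $|\lambda|\ge1$, let $H=G(\lambda I-X_+G)^{-1}B_w$. Apply the complex extension of (4) to $x=(\lambda I-X_+G)^{-1}B_ww$, for which $x_+=\lambda x$. This gives $\|H\|\le1/\bar w$. Since $(\lambda X-X_+)H=B_w$, we obtain $\mu\ge\bar w$. The other two claims follow from $\mu\le2\rho$ and Theorem 2. $\blacksquare$

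Condition iii) bounds all sources of conservatism at once. Suppose that some method stabilizes the consistent models at noise level $\kappa\bar w$, possibly with a different gain for each model. Then the design of [1] succeeds at level $\bar w$, with one gain and one quadratic Lyapunov function. Conditions i) and ii) certify success from $B_w$ and the state data alone, and they do not require persistence of excitation. The bounds are useful when $\theta$ is moderate. They deteriorate, for instance, on long open-loop runs of unstable plants, where $\theta$ is typically very small.

**Remark 9.** For $B_w=I$, inequality (12) is the constraint which defines the record margin in [8]. The proof above shows that this margin is at least $\min_{|z|\le1}\sigma_{\min}(P(z))/C_q(\theta)$, which is a dimension-free converse to the pencil bound of [8, Lemma 3]. A polynomial estimate also results from inserting the function $\varphi$ of Lemma 6 into [11, Theorem 0.6]. That route gives the exponent $2q+1$ in place of $q+1/2$.

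**Remark 10.** The gain $K=UG$ from the proof also has a performance guarantee. By (13), the transfer function $G(\lambda I-X_+G)^{-1}B_w$ has $\mathcal H_\infty$-norm at most $1/\omega$. For any output $Cx+Du$ and any model in $\Sigma(\bar w)$, the small-gain theorem therefore bounds the closed-loop $\mathcal H_\infty$-norm from $w$ to this output by $\|CX+DU\|/(\omega-\bar w)$.

### C. Optimality of the exponent

The next result shows that the exponent in Theorem 8 is not caused by the particular design. By an LTI controller we mean any static or finite-dimensional dynamic linear state feedback.

**Theorem 11.** *Let $q\ge1$, $0\le p<q+3/2$ and $c>1$. There exist a system (2) with $m=2$ and $B_w=I$, noise-free data from $q$ trajectories satisfying Assumption 3, and a level $\bar w>0$ such that*

*i) the matrix $\begin{bmatrix}X\\U\end{bmatrix}$ is invertible;*

*ii) every pair in $\Sigma(c\,\theta^{-p}\bar w)$ is stabilizable;*

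*iii) no LTI controller stabilizes all pairs in $\Sigma(\bar w)$.*

*Proof.* We first work with a scalar disturbance and pass to $B_w=I$ at the end. Fix an integer $d\ge2$ with $(q+3/2-p)d>2$, and let $r>0$ be small. The symbols $\lesssim$ and $\gtrsim$ hide positive constants which depend only on $q$ and $d$. Set

$$
L=\lceil r^{-d}\rceil,\qquad T=L+2d,\qquad \eta=r^{(q+2)d},\qquad \bar w=r^{(q+3/2)d-2}.
$$

**Construction of the data.** In a variable $y$, define the polynomials

$$
\zeta=4y^2+1,\qquad a=\zeta^d,\qquad b=r^{d-1}(2r-\zeta).
$$

Let $\mathcal V$ be the space of $\mathbb R^q$-valued polynomials of degree at most $T$, with the Euclidean norm of the coefficients. With the unit vectors $e_1,\ldots,e_q$ of $\mathbb R^q$, put

$$
\phi_0=(ya+\eta)e_1,\qquad \phi_1=ae_1,
$$

$$
\phi_j=ae_j-be_{j-1}\quad(2\le j\le q),\qquad \phi_{q+1}=(y^La-b)e_q.
$$

As $r\to0$, the Gram matrix of these polynomials tends to that of $yae_1,ae_1,\ldots,ae_q,y^Lae_q$. The latter is nonsingular and does not depend on $L$ for large $L$. Hence

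$$
\Big\|\sum_j\alpha_j\phi_j\Big\|\gtrsim\|\alpha\|\quad\text{for all }\alpha\in\mathbb C^{q+2}. \tag{15}
$$

Let $N=qT$ and $n=N-2$. Choose $Z:\mathcal V\to\mathbb R^n$ with $ZZ^\top=I$ and $\ker Z=\operatorname{span}\{\phi_0,\ldots,\phi_{q+1}\}$. The $i$-th state trajectory is $x^i_k=Z(y^{T-k}e_i)$ for $0\le k\le T$, and we take $B_w=Ze_1$.

We identify $\mathbb R^N$ with the polynomials of degree less than $T$, matching transition $k$ of trajectory $i$ with $y^{T-1-k}e_i$. Then

$$
Xg=Z(yg),\qquad X_+g=Zg,\qquad P(z)g=Z\big((y-z)g\big).
$$

Write $D_zv=(v(y)-v(z))/(y-z)$. This operator is a sum of coefficient shifts weighted by powers of $z$. Thus $\|D_zv\|\le\min\{\deg v,(1-|z|)^{-1}\}\|v\|$ for $|z|\le1$.

The equation $P(z)g=Zv$ holds if and only if $(y-z)g=v-\sum_j\alpha_j\phi_j$ for some $\alpha$. Equivalently,

$$
g=D_zv-\sum_j\alpha_jD_z\phi_j, \tag{16}
$$

$$
\delta_{j1}(za+\eta)\alpha_0+a\alpha_j-b_j\alpha_{j+1}=v_j(z),\qquad 1\le j\le q. \tag{17}
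$$

In (17), all polynomials are evaluated at $z$, and $b_j=b$ for $j<q$, while $b_q=b-z^La$.

**The relative margin satisfies $\theta\gtrsim r^d$.** Given $v$ and $|z|\le1$, we solve (17) with $\alpha_0=0$.

Suppose first that $|\zeta(z)|\ge r$, so that $|b|\le3|a|$. Setting $\alpha_{q+1}=0$ and substituting backwards gives $\|\alpha\|\lesssim\|v(z)\|/|a(z)|$. For $|z|\le3/4$, this is $\lesssim r^{-d}\|v\|$. For $|z|\ge3/4$, we have $|a|\ge1$ and $\|v(z)\|\le\sqrt{T+1}\,\|v\|$, which leads to the same bound. Since $\phi_1,\ldots,\phi_q$ have bounded degrees and norms, and $T\lesssim r^{-d}$, (16) yields $\|g\|\lesssim r^{-d}\|v\|$.

Suppose now that $|\zeta(z)|\le r$. Then $|z|\le3/4$, $|a|\le r^d$ and $|b_j|\ge r^d/2$. Setting $\alpha_1=0$ and substituting forwards gives $\|\alpha\|\lesssim r^{-d}\|v\|$. As $\|D_z\|\le4$, we again obtain $\|g\|\lesssim r^{-d}\|v\|$.

Because $ZZ^\top=I$, Assumption 3 holds with $\theta\gtrsim r^d$. In particular, $X$ has full row rank. Choose $U\in\mathbb R^{2\times N}$ such that $\Phi=\begin{bmatrix}X\\U\end{bmatrix}$ is invertible, and let $[A_{tr}\ \ B_{tr}]=X_+\Phi^{-1}$. The data are noise-free trajectories of this system. Moreover, every real row $W$ corresponds to a model $[A\ \ B]=(X_+-B_wW)\Phi^{-1}$.

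**All models with small $W$ are stabilizable.** Suppose that $\xi^*A=\lambda\xi^*$ and $\xi^*B=0$, with $\xi\ne0$ and $|\lambda|\ge1$. For $z=1/\lambda$, we obtain $\xi^*P(z)=-z\xi^*B_wW$. By Assumption 3, we can normalize $\xi^*B_w=1$.

Since $P(z)\phi_1=-\eta B_w$, it follows that $\eta=zW\phi_1$. Thus $z$ is real, and hence $a(z)\ge1$. The vector $g=-D_z\phi_1/a(z)$ satisfies $P(z)g=B_w$ and $\|g\|\lesssim1$. From $1=-zWg$, we conclude that $\|W\|\gtrsim1$.

So all pairs in $\Sigma(c_0)$ are stabilizable, for some $c_0>0$ independent of $r$. By the choice of $d$, we have $c\,\theta^{-p}\bar w\to0$ as $r\to0$. This proves ii) for small $r$.

**No controller stabilizes $\Sigma(\bar w)$.** Suppose that some LTI controller does. Let $\mathcal A$ be its closed-loop matrix with the true system, and let $\mathcal B=\begin{bmatrix}B_w\\0\end{bmatrix}$. Let $\mathcal C$ map the closed-loop state to $\Phi^{-1}\begin{bmatrix}x\\u\end{bmatrix}$. The function

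$$
g(z)=\mathcal C(I-z\mathcal A)^{-1}\mathcal B
$$

is holomorphic near the closed disc. Since $P(z)\mathcal C=[I\ \ 0](I-z\mathcal A)$, it satisfies $P(z)g(z)=B_w$. Therefore (16) and (17) hold with $v=e_1$ and holomorphic functions $\alpha_j(z)$.

The model belonging to $W$ has the closed-loop matrix $\mathcal A-\mathcal BW\mathcal C$. Its stability implies

$$
1+zWg(z)\ne0\quad\text{for all }|z|\le1\text{ and all real }W\text{ with }\|W\|\le\bar w. \tag{18}
$$

We derive a contradiction from three estimates.

*(a) A bound on all coefficients.* For a real unit row $W_1$, the function $\bar wzW_1g(z)$ vanishes at zero and, by (18), omits all real numbers of modulus at least one. The map $2z/(1+z^2)$ sends $\mathbb D$ conformally onto the complement of these numbers. The Schwarz lemma thus gives $\bar w|W_1g(z)|\le2/(1-|z|^2)$.

For $|z|\le3/4$, we obtain $\|g(z)\|\lesssim1/\bar w$, and hence $\|\alpha(z)\|\lesssim1/\bar w$ by (15). Since $\eta/\bar w\to0$,

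$$
h:=1-\eta\alpha_0\to1\quad\text{uniformly on }|z|\le3/4\text{ as }r\to0. \tag{19}
$$

*(b) An upper bound on $\alpha_{q+1}$.* By (16), for $2d<k<L$ the coefficient of $y^ke_q$ in $g(z)$ is $-a(z)\alpha_{q+1}(z)z^{L-1-k}$. We restrict $W$ to these $M=L-2d-1$ coordinates.

For $z=e^{i\omega}$, consider the real-linear map $W\mapsto\sum_{j<M}W_jz^j$ from $\mathbb R^M$ to $\mathbb C$. The square of its second singular value is

$$
\min_{\omega_0}\sum_{j<M}\cos^2(j\omega-\omega_0)\ge\lfloor M/2\rfloor(1-|\cos\omega|)\gtrsim L\,|1-z^2|^2,
$$

as follows by pairing consecutive terms. The image of the ball of radius $\bar w$ therefore contains a disc around zero of radius $\gtrsim\bar w\sqrt L\,|1-z^2|$. Now (18) forces $|(1-z^2)a\,\alpha_{q+1}|\lesssim1/(\bar w\sqrt L)$ on $\mathbb T$. Since $|a|\ge1$ on $\mathbb T$, the maximum principle gives

$$
|\alpha_{q+1}(z)|\lesssim\frac1{\bar w\sqrt L}\le r^{2-(q+1)d}\quad\text{for }|z|\le3/4. \tag{20}
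$$

*(c) A lower bound on $\alpha_{q+1}$.* Near $z=i/2$, we use $\zeta$ as a coordinate through $z=\frac i2\sqrt{1-\zeta}$. The disc $|\zeta|\le1/2$ is mapped into $|z|\le3/4$. We read (17) as identities between power series in $\zeta$, in which $a=\zeta^d$, and each $b_j$ is invertible and congruent to $b$ modulo $a$.

The first equation gives $\alpha_2\equiv-h/b$ modulo $a$. The remaining ones give $\alpha_{j+1}=a\alpha_j/b_j$. Consequently,

$$
\alpha_{q+1}\equiv-a^{q-1}h\,b^{-q}\pmod{a^q}.
$$

Write $h=\sum_kh_k\zeta^k$ and $b=2r^d(1-\zeta/(2r))$. The coefficient of $\zeta^{qd-1}$ in $\alpha_{q+1}$ then equals

$$
-(2r^d)^{-q}\sum_{k=0}^{d-1}\binom{q+k-1}{k}(2r)^{-k}h_{d-1-k}.
$$

By (19), $h_0\to1$ and $h_1,\ldots,h_{d-1}$ are bounded. The term $k=d-1$ dominates, so this coefficient has modulus $\gtrsim r^{1-(q+1)d}$. Cauchy's estimate and (20) bound the same modulus by a constant times $r^{2-(q+1)d}$. This is a contradiction for small $r$, which proves iii).

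**Passage to $B_w=I$.** Fix such an $r$, and replace $B_w$ by $B_\varepsilon=(B_wB_w^\top+\varepsilon^2I)^{1/2}$. At every noise level, the admissible matrices $B_\varepsilon W$ coincide with the admissible matrices $[B_w\ \ \varepsilon I]W'$. The new consistent sets thus contain the old ones, so iii) persists.

The old sets are compact, and the new ones lie within distance $O(\varepsilon)$ of them. Since stabilizability is an open property, ii) persists for small $\varepsilon$. The change of coordinates $x\mapsto B_\varepsilon^{-1}x$ leaves $\theta$ unchanged and gives $B_w=I$. $\blacksquare$

By (14), the data in Theorem 11 satisfy $\rho\ge\frac12(c\theta^{-p}-1)\bar w$, and we always have $\mu\ge\theta\rho$. The exponents are therefore optimal in all three conditions of Theorem 8: $q+1/2$ in i), and $q+3/2$ in ii) and iii). They cannot be lowered by the exact tests of [4], [5], by parameter-dependent Lyapunov functions, or by dynamic LTI feedback. The state dimension grows in the construction, so optimality refers to bounds that hold uniformly in $n$.

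**Remark 12.** Additional trajectories never harm feasibility at a fixed $\bar w$, since $G$ can be padded with zeros. Theorem 11 says instead that a given Hautus margin certifies less when it is obtained by pooling many experiments. Since $q$ is arbitrary, no fixed power of $1/\theta$ suffices for data matrices without trajectory structure.

## IV. Example

We illustrate the case $q=0$, in which (9) reduces to $C_0(\theta)=15\,\theta^{-1/2}$. Let $A_{tr}$ be the $n\times n$ lower shift, and let $B_{tr}=B_w=e_1\in\mathbb R^n$. The noise-free response to a unit input pulse from rest is $0,e_1,\ldots,e_n,0$. It ends at zero, and

$$
X=[0\ \ I_n],\qquad X_+=[I_n\ \ 0],\qquad ZZ^\top=I_n.
$$

The matrix $Q(z)$ is tridiagonal, with smallest eigenvalue $1+|z|^2-2|z|\cos\frac\pi{n+1}$. Minimizing over $|z|\le1$ gives $\theta=\sin\frac\pi{n+1}$.

To compute $\mu$, we minimize $1+\sum_{k=1}^n|\xi_{k+1}-\lambda\xi_k|^2$ subject to $\xi_1=1$ and $\xi_{n+1}=0$. The minimum is $1+(\sum_{k=1}^n|\lambda|^{-2k})^{-1}$. Hence $\mu=\sqrt{1+1/n}$.

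By the bounded real lemma, the design is feasible exactly if some right inverse $G$ of $X$ makes $X_+G$ stable and $\|G(\lambda I-X_+G)^{-1}B_w\|_{\mathcal H_\infty}<1/\bar w$. Every right inverse has the form $G=\begin{bmatrix}K\\I_n\end{bmatrix}$. In closed loop, all $n$ states are delayed copies of the first one, whose impulse response starts with the value one. The norm is therefore at least $\sqrt n$, with equality for $K=0$.

Thus the design is feasible exactly for $\bar w<n^{-1/2}$. The Hautus margin exceeds this threshold by the factor

$$
\sqrt{n+1}\sim\sqrt{\pi}\,\theta^{-1/2}\qquad(n\to\infty).
$$

For $q=0$, condition i) of Theorem 8 is consequently optimal up to a constant factor.

## V. Conclusion

For exact state measurements and spectral-norm noise bounds, we have compared the design of [1] with the requirement that each consistent model be stabilizable on its own. For data from $q\ge1$ trajectories with relative Hautus margin $\theta>0$, the gap in noise level is at most of order $\theta^{-(q+3/2)}\log(2/\theta)$, regardless of the number of states, inputs and samples. No design of LTI controllers achieves a smaller exponent uniformly in the dimension. We do not know whether the logarithmic factor is necessary. Extensions to time-weighted noise bounds and to input-output data also remain open.

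## References

[1] J. Berberich, A. Koch, C. W. Scherer, and F. Allgöwer, "Robust data-driven state-feedback design," in *Proc. American Control Conference*, 2020, arXiv:1909.04314.

[2] C. De Persis and P. Tesi, "Formulas for data-driven control: Stabilization, optimality, and robustness," *IEEE Trans. Autom. Control*, vol. 65, no. 3, pp. 909–924, 2020.

[3] H. J. van Waarde, J. Eising, H. L. Trentelman, and M. K. Camlibel, "Data informativity: A new perspective on data-driven analysis and control," *IEEE Trans. Autom. Control*, vol. 65, no. 11, pp. 4753–4768, 2020.

[4] H. J. van Waarde, M. K. Camlibel, and M. Mesbahi, "From noisy data to feedback controllers: Nonconservative design via a matrix S-lemma," *IEEE Trans. Autom. Control*, vol. 67, no. 1, pp. 162–175, 2022.

[5] A. Bisoffi, C. De Persis, and P. Tesi, "Data-driven control via Petersen's lemma," *Automatica*, vol. 145, 110537, 2022.

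[6] H. J. van Waarde, M. K. Camlibel, and H. L. Trentelman, "Data-driven analysis and design beyond common Lyapunov functions," in *Proc. IEEE Conf. Decision and Control*, 2022, pp. 2783–2788.

[7] A. Peregudin and N. T. Dinh, "Exact noise limits for bounded scalar stabilization experiments," arXiv:2609.39895, 2026.

[8] A. Peregudin and N. T. Dinh, "Minimal experiments for robust stabilization: Information, spectral geometry, and duration," arXiv:2610.02187, 2026.

[9] T. T. Trent, "A new estimate for the vector valued corona problem," *J. Funct. Anal.*, vol. 189, pp. 267–282, 2002.

[10] S. Treil, "Lower bounds in the matrix corona theorem and the codimension one conjecture," *Geom. Funct. Anal.*, vol. 14, pp. 1118–1133, 2004.

[11] S. Treil and B. D. Wick, "Analytic projections, corona problem and geometry of holomorphic vector bundles," *J. Amer. Math. Soc.*, vol. 22, pp. 55–76, 2009, arXiv:math/0702756.

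[12] A. Tsiamis, I. M. Ziemann, M. Morari, N. Matni, and G. J. Pappas, "Learning to control linear systems can be hard," in *Proc. Conf. Learning Theory*, 2022, pp. 3820–3857.

[13] N. K. Nikolski, *Treatise on the Shift Operator*. Springer, 1986.

[14] R. G. Douglas, "On majorization, factorization, and range inclusion of operators on Hilbert space," *Proc. Amer. Math. Soc.*, vol. 17, pp. 413–415, 1966.
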